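# Gaussian Minimax Constants under Independent Noise with Two Moments, for Classes of Small Uniform Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract**

An image is observed on $n$ pixels with independent errors, known only to be centred and of variance at most $\sigma^2$. We consider star-shaped classes whose entropy in the uniform norm, suitably summed over scales, is negligible compared with their Gaussian minimax risk. For all such classes the minimax quadratic risk is asymptotically equal, with constant one, to the minimax risk in Gaussian noise of variance $\sigma^2$. This covers every compact convex infinite dimensional class of continuous functions, and a range of Besov balls containing discontinuous images. The result comes from a non-asymptotic comparison of risk functions. For signals of small amplitude the comparison is dimension free, holds for martingale differences and is achieved by multilinear estimators. For a known regular error law of finite variance, the same classes have asymptotically the Gaussian risk with variance equal to the inverse Fisher information.

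**Key Words and Phrases.** Minimax risk, exact constants, least favourable noise, multilinear estimators, Besov balls, quantization, mutual information.

## 1 Introduction

This paper compares the best possible quadratic risk in *non Gaussian* additive noise with the best possible risk in Gaussian noise. The comparison includes the constant and uses only two moments of the errors. It requires neither a special basis nor a formula for the Gaussian risk.

Divide $[0,1]^d$ into $n=2^{ld}$ dyadic cubes, called pixels, and identify an image with the vector $\theta\in R^n$ of its pixel values. Write $|\cdot|$ for the Euclidean norm, so that $n^{-1}|\theta|^2$ is the squared $L^2$ norm of the image. In the general theorems $n$ may be any integer. We observe

$$y_i=\theta_i+\xi_i,\qquad i=1,\dots,n,$$

where the noise belongs to

$$\Theta=\{\xi\mid \xi_i\ \text{independent},\ \mathbf E\xi_i=0,\ \mathbf E\xi_i^2\le\sigma^2\}.$$

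The errors need not be identically distributed or symmetric, and they need not have densities.

Put $r(\hat\theta,\theta,\xi)=\mathbf E|\hat\theta(\theta+\xi)-\theta|^2$, and write $r_G(\hat\theta,\theta,\sigma)$ for this risk when the errors are independent $N(0,\sigma^2)$. For a bounded class $K\subset R^n$ define

$$\mathbf R(K,\Theta)=\inf_{\hat\theta}\sup_{\theta\in K}\sup_{\xi\in\Theta}r(\hat\theta,\theta,\xi),\qquad 
\mathbf R_G(K,\sigma)=\inf_{\hat\theta}\sup_{\theta\in K}r_G(\hat\theta,\theta,\sigma).$$

Götze and Zalesky [10] place the supremum over $\xi$ outside the infimum, so that the estimator knows the noise law. Their risk lies between these two. On Besov balls they showed that linear estimators work on all of $\Theta$, whereas threshold estimators may fail to converge there. This leaves open how much of the nonlinear Gaussian theory survives under two moments.

Let $N(K,x)$ be the least number of cubes of half-side $x$ that cover $K$, and put

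$$\Gamma(K,\delta)=\sum_{k\ge0}(k+1)^2\,4^k\log N(K,2^k\delta).$$

In Theorem 2.3 we prove that for every bounded star-shaped $K$ and every $0<\epsilon\le1/10$

$$\mathbf R_G(K,\sigma)\le\mathbf R(K,\Theta)\le(1+5\epsilon)^2\,\mathbf R_G(K,\sigma)+5\sigma^2\epsilon^{-1}\Gamma(K,\epsilon\sigma).\tag{1}$$

The remainder measures only the cost of describing an image to a fixed uniform accuracy. For a compact class of continuous functions it is bounded in $n$. Whenever it is negligible, Gaussian noise is asymptotically least favourable in $\Theta$.

Inequality (1) follows from Theorems 2.1 and 2.2, which compare entire risk functions and need no assumption on the shape of $K$. Corollary 2.4 and Theorem 2.5 give the applications to continuous images and to Besov balls. Theorem 2.6 treats a fixed regular error law.

We also give three examples. They show that the entropy condition cannot be dropped, that pairwise independence is not enough, and that the comparison does not extend to testing. Our estimators come from the minimax theorem, and we make no claim about computing them efficiently.

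## 2 Results.

Throughout, $0<\epsilon\le1/10$ and $\sigma_\epsilon^2=(1+5\epsilon)\sigma^2$.

**Multilinear estimators. Signals of small amplitude.**

Call an estimator *multilinear* if it is affine in each $y_i$ when the other observations are fixed. Under independent noise its risk, like that of a linear estimator, depends only on the means and variances of the errors. For weak signals these estimators do essentially everything that is possible in Gaussian noise.

**Theorem 2.1** *Let $K$ be any subset of a cube of half-side $\epsilon\sigma$. For every estimator $\hat\theta$ there is a multilinear estimator $\tilde\theta$ such that*

$$r(\tilde\theta,\theta,\xi)\le(1+5\epsilon)\,r_G(\hat\theta,\theta,\sigma_\epsilon)$$

*for all $\theta\in K$ and all $\xi$ satisfying $\mathbf E(\xi_i\mid\xi_1,\dots,\xi_{i-1})=0$ and $\mathbf E(\xi_i^2\mid\xi_1,\dots,\xi_{i-1})\le\sigma^2$.*

**Remarks.** (i) There is no additive term and no dependence on $n$. Only the individual pixel values are small; the energy $|\theta|^2$ may be of order $n$.

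(ii) The closest results known to us are the channel universality theorems of Lesieur, Krzakala and Zdeborová (2015) and Deshpande, Abbe and Montanari (2017). They give Gaussian limits for Bayes problems in low rank matrix models with a known observation channel. Here the signal is arbitrary, and the error laws are unknown and may vary from pixel to pixel.

**Arbitrary bounded classes. Quantization.**

A *quantization scheme of accuracy $\delta$* on $K$ consists of maps $q_0,\dots,q_N:K\to R^n$ with countable ranges, together with probability distributions $w_k$ on these ranges. We require that $\|q_k(\theta)-\theta\|_\infty\le2^k\delta$ and that $q_N$ be constant. The cost of an image is

$$\Gamma(\theta)=\sum_{k<N}(k+1)^2\,4^k\log\frac1{w_k(q_k(\theta))}.$$

Minimal coverings with uniform weights give $\Gamma(\theta)=\Gamma(K,\delta)$.

**Theorem 2.2** *Let $K$ be bounded and fix a quantization scheme of accuracy $\epsilon\sigma$ on $K$. For every estimator $\hat\theta$ there is an estimator $\tilde\theta$ such that for all $\theta\in K$ and $\xi\in\Theta$*

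$$r(\tilde\theta,\theta,\xi)\le(1+5\epsilon)\,r_G(\hat\theta,\theta,\sigma_\epsilon)+5\sigma^2\epsilon^{-1}\Gamma(\theta).$$

The inequality holds at every $\theta$, so it also applies to oracle inequalities and adaptive estimators, with a remainder depending on the image.

Say that a sequence of classes $K_n\subset R^n$ has *small uniform entropy* if

$$\Gamma(K_n,\delta)=o(\mathbf R_G(K_n,\sigma))\quad\text{for every }\delta>0.\tag{2}$$

For uniformly bounded images this just means $\log N(K_n,\delta)=o(\mathbf R_G(K_n,\sigma))$ for every $\delta>0$. For star-shaped classes the condition does not depend on $\sigma$.

**Theorem 2.3** *Inequality (1) holds for every bounded star-shaped class. If $K_n$ are bounded star-shaped classes of small uniform entropy, then*

$$\mathbf R(K_n,\Theta)=(1+o(1))\,\mathbf R_G(K_n,\sigma).$$

*The same is true when the noise law is revealed to the estimator.*

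**Remark.** For general classes, the testing method of Birgé (1983) gives the order of the risk under boundedness conditions. Peng, Prasadan and Neykov (2026) and Li and Neykov (2026) obtain minimax orders under heavy tails in related sampling models. These results leave constant factors undetermined.

**Continuous images and Besov balls.**

**Corollary 2.4** *Let $\mathcal F$ be a compact convex infinite dimensional subset of $C([0,1]^d)$, and let $K_n$ consist of the values of its elements at the pixel centres. Then $K_n$ has small uniform entropy, and $\mathbf R(K_n,\Theta)/\mathbf R_G(K_n,\sigma)\to1$.*

No modulus of continuity is prescribed, and the Gaussian constant need not be known.

To treat discontinuous images, let $\{u_{m,j}\}$, $0\le m\le l$, be the discrete Haar basis or a periodized Daubechies basis of $R^n$. We use three properties of this orthonormal basis:

- level $m$ contains of order $2^{md}$ vectors;
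- $\|u_{m,j}\|_\infty\le C(2^{md}/n)^{1/2}$;
- each pixel lies in the supports of at most $C$ vectors of a given level.

Write $\theta=\sqrt n\sum\beta_{m,j}u_{m,j}$. For $\alpha>0$ and $0<p,q\le\infty$ put $s=\alpha/d$, $\tau=(s+1/2)^{-1}$ and

$$B_{l,M}=\Big\{\theta\ \Big|\ \big\|\big(2^{md(s+1/2-1/p)}\|\beta_{m,\cdot}\|_p\big)_m\big\|_q\le M\Big\}.$$

The Gaussian risk of such balls was evaluated by Donoho and Johnstone (1998). Neumann and Spokoiny (1995) and Delyon and Juditsky (1996) studied thresholding in non Gaussian noise under higher moment conditions. Averkamp and Houdré (2005) showed, for $d=1$ and $\alpha>1/p$, that soft thresholding does asymptotically as well as the best soft thresholding in Gaussian noise. They need more than six moments.

**Theorem 2.5** *(a) If $1/p<s+1/(4s+2)$, then $B_{l,M}$ has small uniform entropy, and for some $c>0$*

$$\mathbf R(B_{l,M},\Theta)=(1+O(n^{-c}))\,\mathbf R_G(B_{l,M},\sigma).$$

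*(b) If $p>\tau$ and $A>0$ is fixed, the same conclusions hold for $B_{l,M}\cap[-A,A]^n$.*

*(c) If $p\ge\tau$ and $1/p>s+1/(4s+2)$, then $\mathbf R(B_{l,M},\Theta)/\mathbf R_G(B_{l,M},\sigma)\to\infty$, even when the noise law is known.*

**Remarks.** (i) For $p\ge2$, part (a) allows every $\alpha>0$.

(ii) The case $1/p=s+1/(4s+2)$ for unbounded images is not decided here.

(iii) At the critical index $p=\tau$ used in [10], the proof of (c) gives $\mathbf R(B_{l,M},\Theta)\ge cn$. On those balls no estimator is uniformly consistent over $\Theta$.

**A fixed error law.**

Now let the errors be independent with a common known law $F$, and denote the minimax risk by $\mathbf R(K,F)$. Let $D$ be the Kullback–Leibler divergence.

**Theorem 2.6** *Let $F$ have mean zero, finite variance and finite Fisher information $\mathcal J$ for location. Assume that*

$$D(F(\cdot-h)\,\|\,F)\le(\mathcal J/2+o(1))h^2,\qquad h\to0.$$

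*If $K_n$ are bounded star-shaped classes of small uniform entropy, then*

$$\mathbf R(K_n,F)=(1+o(1))\,\mathbf R_G(K_n,\mathcal J^{-1/2}).$$

**Remark.** The Laplace and logistic laws satisfy the assumptions. Grama and Nussbaum (2002) proved asymptotic equivalence to a Gaussian model for regular error densities and Hölder smoothness above $1/2$ on an interval. Cai and Zhou (2009) obtained an equivalence theory for binned medians with unknown symmetric errors. Theorem 2.6 concerns only quadratic risk, but needs no such smoothness threshold.

**Some limits of the comparison.**

*Example 1. Condition (2) cannot be dropped.* Let $K=[-\sigma,\sigma]^n$, and let all $\theta_i$ and $\xi_i$ be independent and uniform on $\{\pm\sigma\}$. The Bayes risk is $n\sigma^2/2$. In Gaussian noise the estimator $y_i/2$ has maximal risk $\sigma^2/2$ per pixel, and clipping it to $[-\sigma,\sigma]$ lowers this maximum strictly. So the ratio of the two minimax risks stays above one.

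*Example 2. Pairwise independence is not enough.* Let $h_1,\dots,h_n$ be the rows of a Hadamard matrix. Let $K$ be the convex hull of the points $\pm\epsilon\sigma h_j$, and draw $\theta$ and $\xi$ independently and uniformly from these points. The errors are centred and pairwise independent. By symmetry the posterior mean is $y/2$, so the Bayes risk is $n\epsilon^2\sigma^2/2$. But $K$ is a rotated $\ell_1$ ball of radius $\epsilon\sigma\sqrt n$, whose Gaussian risk is $O(\sqrt{n\log n})$.

*Example 3. Testing behaves differently.* Put $h=c\sigma/\sqrt n$. For $\theta=0$ take zero noise. For $\theta=(h,\dots,h)$ let the $y_i$ be independent, equal to $\sigma^2/h$ with probability $h^2/\sigma^2$ and to $0$ otherwise. Both noises belong to $\Theta$, and the two laws of $y$ are within $c^2$ in total variation. In Gaussian noise the distance is of order $c$ as $c\to0$. Hence Theorem 2.1 cannot be obtained by randomizing the data into Gaussian data.

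## 3 Proofs.

The proof has three steps. Multilinear extension reduces all error laws to a two-point law. The two-point model is compared with the Gaussian one through mutual information. Finally, a quantized copy of the image, which makes the unknown part of the signal small, is shown to be worth little as side information.

Several devices are known. Replacing coordinates one at a time is Lindeberg's method, and in this form it goes back to the channel orderings of Körner and Marton (1977); see also Makur and Polyanskiy (2018). Recovering quadratic risk from increments of information follows Guo, Shamai and Verdú (2005). Formula (4) is the area theorem of Ashikhmin, Kramer and ten Brink (2004). Lemma 3.4 is related to the pinning argument of Montanari (2008). The integral formula in Lemma 3.1 appears in Nishiyama and Sason (2020).

We write $H$ for entropy and $\mathbf I$ for mutual information. In Bayes calculations, $\omega$ is a random parameter with finitely many values and $\theta=\theta(\omega)$. For an observation $W$ put

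$$m(W)=\mathbf E|\theta-\mathbf E(\theta\mid W)|^2.$$

For $X=(X_1,\dots,X_n)$, let $X^u$ be obtained by keeping each component independently with probability $u$ and replacing it by a blank otherwise. Let $X^u_{-i}$ be $X^u$ without its $i$-th component. Define

$$m^\circ(X^u,V)=\sum_i\mathbf E\,\mathrm{Var}(\theta_i\mid X^u_{-i},V),$$

omitting $V$ when it is constant. Since further conditioning reduces the mean conditional variance,

$$m(X,V)\le m^\circ(X^{u'},V)\le m^\circ(X^u,V),\qquad u\le u'.\tag{3}$$

If $U,V$ are functions of $\omega$, then $\mathbf I(U;X^u\mid V)$ is affine in the retention probability of each component. By the chain rule,

$$\frac d{du}\mathbf I(U;X^u\mid V)=\sum_i\mathbf I(U;X_i\mid X^u_{-i},V).\tag{4}$$

**Lemma 3.1** *Let $P,Q$ be probability measures, $Q_u=Q+u(P-Q)$, and let $T$ be a statistic with $\Delta=\mathbf E_PT-\mathbf E_QT$. If $\mathrm{Var}_{Q_u}T\le v$ for all $u\in[0,1]$, then $D(P\|Q)\ge\Delta^2/(2v)$. If the sample space has two points and $\mathrm{Var}_{Q_u}T\ge v'>0$ for all $u$, then $D(P\|Q)\le\Delta^2/(2v')$.*

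*Proof.* Let $p,q,q_u$ be densities. Taylor's formula for $x\log x$ gives

$$D(P\|Q)=\int_0^1(1-u)\int\frac{(p-q)^2}{q_u}\,du.$$

Since $\Delta=\int(T-\mathbf E_{Q_u}T)(p-q)$, the Cauchy–Schwarz inequality bounds the inner integral below by $\Delta^2/\mathrm{Var}_{Q_u}T$. On two points equality holds. □

Fix a cube with centre $c$ and half-side $\delta$, and put $\rho^2=\sigma^2+\delta^2$. For $\theta$ in this cube let $B_1,\dots,B_n$ be independent, with $B_i\in\{c_i-\rho,c_i+\rho\}$ and $\mathbf EB_i=\theta_i$. Then $\sigma^2\le\mathrm{Var}B_i\le\rho^2$. Every function of $B$ has a unique multilinear extension to $R^n$.

**Lemma 3.2** *Let $\theta$ be a fixed point of the cube, and let $\xi$ satisfy the conditions of Theorem 2.1. For every multilinear map $g$ into a Euclidean space and every fixed vector $z$,*

$$\mathbf E|g(\theta+\xi)-z|^2\le\mathbf E|g(B)-z|^2.$$

*Proof.* Take $B$ independent of $\xi$, and replace $y_i$ by $B_i$ in the order $i=n,\dots,1$. At step $i$ condition on $y_1,\dots,y_{i-1},B_{i+1},\dots,B_n$. As a function of its $i$-th argument $x$, the map $g$ equals $v+wx$ for fixed vectors $v,w$. For $x=y_i$ and for $x=B_i$, the conditional mean square error is

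$$|v+w\theta_i-z|^2+|w|^2\,\mathrm{Var}\,x.$$

The conditional variance is at most $\sigma^2$ in the first case and at least $\sigma^2$ in the second. □

A *channel* on the cube is a vector $X$ whose components are independent given $\theta$, with the law of $X_i$ depending only on $\theta_i$. Different channels are taken to be independent given $\theta$. We say that $X$ has *bounds* $(a,b)$ if

$$\tfrac a2\,\mathrm{Var}\,\theta_i\le\mathbf I(\theta_i;X_i)\le\tfrac b2\,\mathrm{Var}\,\theta_i$$

for every $i$ and every finitely supported law of $\theta_i$ on $[c_i-\delta,c_i+\delta]$. It has *precision* $\lambda$ if it has bounds $((1-\epsilon^2)\lambda,(1+\epsilon^2)\lambda)$.

Let $Z_t$ be the Gaussian channel with noise variance $1/t$. Write $\mathbf I(\theta_i;X_i)$ as the mean divergence of the conditional law of $X_i$ from its marginal law. Lemma 3.1 then shows that $B$ has bounds $(\rho^{-2},\sigma^{-2})$, and that $Z_t$ has lower bound $t/(1+t\delta^2)$.

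Mutual information is at most the mean divergence from any fixed law. Choosing a Gaussian law centred at the conditional mean of $\theta$ gives

$$\mathbf I(\theta;Z_t\mid W)\le\tfrac t2\,m(W)\tag{5}$$

for any $W$ independent of $Z_t$ given $\theta$. In particular $Z_t$ has upper bound $t$. Thus $B$ has precision $\sigma^{-2}$ when $\delta\le\epsilon\sigma$, and $Z_t$ has precision $t$ when $t\delta^2\le\epsilon^2$.

**Lemma 3.3** *Suppose that $\lambda\delta^2\le\epsilon^2$, that $X$ has precision $\lambda$, and that $X'$ has precision $(1-3\epsilon)\lambda$. Then for every finitely supported prior on the cube*

$$m^\circ(X^{1-\epsilon})\le(1+5\epsilon)\,m(X').$$

*Proof.* We begin with three observations.

First, if a lower bound of a channel $S$ is at least an upper bound of a channel $S'$, then

$$\mathbf I(\theta;S')\le\mathbf I(\theta;S).\tag{6}$$

To see this, exchange the components one at a time. If $W$ denotes the components left unchanged at step $i$, then

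$$\mathbf I(\theta;W,S_i)=\mathbf I(\theta;W)+\mathbf I(\theta_i;S_i\mid W),$$

and likewise for $S_i'$. The bounds apply to the posterior law of $\theta_i$ given $W$, which proves (6).

Second, if $X$ has bounds $(a,b)$, then $X^u$ has bounds $(ua,ub)$.

Third, if $X'$ has lower bound $a'$, then the pair $(X',Z_t)$ has lower bound $(a'+t)(1-t\delta^2)$. It suffices to consider one coordinate, with $v=\mathrm{Var}\,\theta$. Apply Lemma 3.1 to the posterior and prior laws of $\theta$, whose mixtures have variance at most $\delta^2$. This gives

$$\mathrm{Var}\,\mathbf E(\theta\mid Z_t)\le2\delta^2\,\mathbf I(\theta;Z_t)\le t\delta^2v.$$

Hence $\mathbf I(\theta;X'\mid Z_t)\ge a'v(1-t\delta^2)/2$. Adding $\mathbf I(\theta;Z_t)\ge tv(1-t\delta^2)/2$ proves the claim.

Now rescale so that $\lambda=1$ and $\delta\le\epsilon$. Put

$$u_0=1-3\epsilon+3\epsilon^2,\qquad u_1=1-\epsilon,\qquad t=2\epsilon+5\epsilon^2.$$

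The lower bound of $X^{u_0}$ is at least $1-3\epsilon+2\epsilon^2$, which exceeds the upper bound $(1-3\epsilon)(1+\epsilon^2)$ of $X'$. The lower bound of $(X',Z_t)$ is at least $(1-\epsilon+4\epsilon^2)(1-\epsilon^2)$, which exceeds the upper bound $(1-\epsilon)(1+\epsilon^2)$ of $X^{u_1}$. By (6) and (5),

$$\mathbf I(\theta;X^{u_1})-\mathbf I(\theta;X^{u_0})\le\mathbf I(\theta;X',Z_t)-\mathbf I(\theta;X')\le\tfrac t2\,m(X').$$

By (4), the lower bound of $X$ and (3), the left side is at least

$$\tfrac12(1-\epsilon^2)(u_1-u_0)\,m^\circ(X^{u_1}).$$

Finally, for $\epsilon\le1/10$,

$$\frac{t}{(1-\epsilon^2)(u_1-u_0)}=\frac{1+5\epsilon/2}{(1-\epsilon^2)(1-3\epsilon/2)}\le1+5\epsilon.\qquad\square$$

**Lemma 3.4** *Given $\omega$, let $Y_1,\dots,Y_n$ be independent, with means $\theta_i$ and variances at most $\sigma^2$. Fix a quantization scheme of accuracy $\delta$ and put $V_k=(q_k(\theta),\dots,q_N(\theta))$. Then*

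$$m(Y)\le m^\circ(Y^{1-\epsilon},V_0)+4\epsilon^{-1}(\sigma^2+4\delta^2)\,\mathbf E\Gamma(\theta).$$

The laws of the $Y_i$ may depend on $\omega$ in any way.

*Proof.* Fix $k<N$, and put $U=q_k(\theta)$ and $W=(Y^u_{-i},V_{k+1})$. Given $W$, the variable $\theta_i$ lies in an interval of half-length $2^{k+1}\delta$.

By conditional independence, the laws of $Y_i$ given $(U,W)$ and given $W$ have means $\mathbf E(\theta_i\mid U,W)$ and $\mathbf E(\theta_i\mid W)$. All their mixtures have variance at most $v_k=\sigma^2+4^{k+1}\delta^2$. Lemma 3.1 therefore gives

$$2v_k\,\mathbf I(U;Y_i\mid W)\ge\mathbf E\,\mathrm{Var}(\theta_i\mid W)-\mathbf E\,\mathrm{Var}(\theta_i\mid U,W).$$

Sum over $i$ and integrate over $u\in[u_k,u_{k+1}]$, where

$$u_0=1-\epsilon,\qquad u_{k+1}=u_k+\frac{\epsilon}{(k+1)(k+2)}.$$

All $u_k$ are less than one. By (4), the integral of the left side is at most $2v_kH(U)$. Using (3) on the right side, we obtain

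$$m^\circ(Y^{u_{k+1}},V_{k+1})\le m^\circ(Y^{u_k},V_k)+2\epsilon^{-1}(k+1)(k+2)\,v_kH(U).$$

Here $H(U)\le\mathbf E\log(1/w_k(U))$ and $(k+1)(k+2)v_k\le2(k+1)^24^k(\sigma^2+4\delta^2)$. Add these inequalities over $k<N$. Since $V_N$ is constant, (3) completes the proof. □

**Lemma 3.5** *Let the laws $P_\omega$ of an observation $Y$ be dominated by a probability measure $\mu$. Let $\theta(\omega)$ range in a bounded set $K$, and let $b(\omega)\in[0,\infty]$. If $m(Y)\le\mathbf Eb(\omega)$ for every finitely supported prior, then some estimator has risk at most $b(\omega)$ for every $\omega$.*

*Proof.* Discard the parameters with $b=\infty$. Estimators with values in the closed convex hull of $K$ form a weakly compact convex subset of $L^2(\mu;R^n)$, and this set contains the posterior means. Each risk is convex and norm continuous on it, hence weakly lower semicontinuous.

The minimax theorem of Fan (1953) allows minimum and supremum to be interchanged for a function that is convex and lower semicontinuous on a compact convex set and affine in its other argument. Apply it to the average of the risk minus $b$ under a finitely supported prior. □

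*Proof of Theorem 2.1.* Take $\delta=\epsilon\sigma$, $X=B$ and $X'=Z_t$ with $t=(1-3\epsilon)/\sigma^2$. We have $1/t\le\sigma_\epsilon^2$, and adding independent noise can only increase a Bayes risk. By (3) and Lemma 3.3, for every finitely supported prior on $K$,

$$m(B)\le(1+5\epsilon)\,m(Z_t)\le(1+5\epsilon)\,\mathbf E\,r_G(\hat\theta,\theta,\sigma_\epsilon).$$

Lemma 3.5 provides an estimator $g(B)$ with risk at most $(1+5\epsilon)r_G(\hat\theta,\theta,\sigma_\epsilon)$ at every $\theta\in K$. By Lemma 3.2 its multilinear extension has the required property. □

*Proof of Theorem 2.2.* Put $\delta=\epsilon\sigma$. Round each $y_i$ independently and without bias to one of its two neighbours in $\delta\mathbb Z$. The resulting variables $Y_i$ are independent, with means $\theta_i$ and variances at most $\sigma_1^2=(1+\epsilon^2/4)\sigma^2$. Their sample space is countable, so Lemma 3.5 applies with $\omega=(\theta,\text{law of }\xi)$.

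Fix a finitely supported prior on $\omega$ and condition on $V_0$. Then $\theta$ lies in the cube with centre $q_0(\theta)$ and half-side $\delta$. Form the two-point channel $B$ on this cube, with $\sigma_1$ in place of $\sigma$.

For each $i$ and each set $A$ of retained indices, apply Lemma 3.2 at every $\omega$ to the multilinear extension of

$$\mathbf E\big(\theta_i\mid B_j,\ j\in A\setminus\{i\};\ V_0\big),$$

with $z=\theta_i$. Averaging and summing over $i$ gives

$$m^\circ(Y^{1-\epsilon},V_0)\le m^\circ(B^{1-\epsilon},V_0).$$

Apply Lemma 3.3 conditionally on $V_0$, with $t=(1-3\epsilon)/\sigma_1^2$. It bounds the right side by

$$(1+5\epsilon)\,m(Z_t,V_0)\le(1+5\epsilon)\,m(Z_t).$$

For $\epsilon\le1/10$ we have $1/t\le\sigma_\epsilon^2$ and $4(\sigma_1^2+4\delta^2)\le5\sigma^2$. Lemma 3.4 now yields

$$m(Y)\le\mathbf E\big[(1+5\epsilon)\,r_G(\hat\theta,\theta,\sigma_\epsilon)+5\sigma^2\epsilon^{-1}\Gamma(\theta)\big].$$

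Lemma 3.5 gives an estimator based on $Y$ with the stated risk. Averaging it over the rounding produces a function of $y$, and does not increase the risk by Jensen's inequality. □

*Proof of Theorem 2.3.* Translate $K$ so that it is star-shaped about $0$. For $\kappa\ge1$ we have $K/\kappa\subset K$, and therefore

$$\mathbf R_G(K,\sigma)\le\mathbf R_G(K,\kappa\sigma)=\kappa^2\,\mathbf R_G(K/\kappa,\sigma)\le\kappa^2\,\mathbf R_G(K,\sigma).\tag{7}$$

Apply Theorem 2.2 with minimal coverings and with nearly minimax estimators for the noise level $\sigma_\epsilon$. Together with (7) this gives the upper bound in (1). The lower bound holds because $\Theta$ contains Gaussian noise, and it remains valid when the noise law is revealed. Under (2), let first $n\to\infty$ and then $\epsilon\to0$. □

*Proof of Corollary 2.4.* The covering numbers of $K_n$ are at most those of $\mathcal F$ in the uniform norm. So $\Gamma(K_n,\delta)$ is bounded in $n$.

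For every $k$, the class $\mathcal F$ contains a nondegenerate $k$-dimensional simplex. The normalized Gram matrix of its sampled edges converges to their Gram matrix in $L^2$. Hence, for large $n$, the class $K_n$ contains a $k$-dimensional Euclidean ball of radius $c_k\sqrt n$, with $c_k>0$. The Gaussian minimax risk of such a ball tends to $k\sigma^2$. Thus $\mathbf R_G(K_n,\sigma)\to\infty$, and (2) holds. □

*Proof of Theorem 2.5.* Constants may depend on all fixed parameters. The classes in question are star-shaped about $0$.

Choose a level $m$ with $2^{md}\asymp n^{1/(2s+1)}$. For small $c$ and large $n$, the classes contain every image with $|\beta_{m,j}|\le cn^{-1/2}$ on this level and zero coefficients elsewhere. The uniform prior on the vertices of this hypercube gives

$$\mathbf R_G\ge c\,n^{1/(2s+1)}.\tag{8}$$

To bound the entropy we may assume $p<\infty$, since a ball with $p=\infty$ lies in a ball with any large finite $p$. Put $a_{m,j}=2^{md/2}\beta_{m,j}$ and $S=n^{(1-sp)_+}$. Then

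$$\sum_j|a_{m,j}|^p\le M^pS,\qquad \|\theta\|_\infty\le C\sum_m\max_j|a_{m,j}|\le ClS^{1/p}.$$

Let $x\ge1/n$, and round every $a_{m,j}$ towards zero to a multiple of $x/(Cl)$. For large $C$ this changes $\theta$ by at most $x$ in the uniform norm. At most $Cl^{p+1}Sx^{-p}$ rounded coefficients are nonzero. Each is specified by its position and by an integer bounded by a fixed power of $n$. Hence

$$\log N(B_{l,M},x)\le Cl^{p+2}Sx^{-p}.$$

The covering number equals one for $x\ge ClS^{1/p}$, and for the bounded class also for $x\ge A$. Summing over the $O(l)$ remaining scales gives, for $1/n\le\delta\le1$,

$$\Gamma(B_{l,M},\delta)\le C(l/\delta)^C\max(S,S^{2/p}),\qquad
\Gamma(B_{l,M}\cap[-A,A]^n,\delta)\le C(l/\delta)^CS.$$

The exponent of $S$ is less than $1/(2s+1)$ exactly when $p>\tau$. The exponent of $S^{2/p}$ is less than $1/(2s+1)$ exactly when $1/p<s+1/(4s+2)$, and this implies $p>\tau$. With (8), we obtain (2) in cases (a) and (b). Taking $\epsilon=n^{-c}$ in (1), with $c$ small, proves both assertions.

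For (c), put $h=cn^{1/p-s}\le c\sqrt n$, and let $e_i$ be the $i$-th coordinate vector. The image $he_i$ has $O(1)$ nonzero coefficients on level $m$, each bounded by $Ch2^{md/2}/n$. Since $s+1-1/p\ge1/2$, its Besov norm is at most $Chn^{s-1/p}$. So $he_i\in B_{l,M}$ for small $c$.

Let the errors be independent, equal to each of $\pm h$ with probability $1/(4n)$ and to $0$ otherwise. This noise belongs to $\Theta$ for small $c$. Give prior mass $1/2$ to $0$ and mass $1/(2n)$ to each $he_i$. The events $\{\theta=0,\ y=he_i\}$ and $\{\theta=y=he_i\}$ both have probability at least $1/(16n)$. The Bayes risk is therefore at least $h^2/32$, which is of order $n^{2(1/p-s)}$.

On the other hand, the oracle inequality of Donoho and Johnstone (1994) bounds the Gaussian risk of soft thresholding by

$$(2\log n+1)\Big(\sigma^2+\sum\min(n\beta_{m,j}^2,\sigma^2)\Big).$$

For $p\ge\tau$, Hölder's inequality gives $\|\beta_{m,\cdot}\|_\tau\le C$ on each level. So this bound is at most $Cl^2n^{\tau/2}=Cl^2n^{1/(2s+1)}$. Since $2(1/p-s)>1/(2s+1)$, part (c) follows. □

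*Proof of Theorem 2.6.* Fix $\epsilon$. We claim that for small $\delta$ the channel $y=\theta+\xi$ has precision $\mathcal J$ on every cube of half-side $\delta$.

For the upper bound, use

$$\mathbf I(\theta_i;y_i)\le\mathbf E\,D\big(F(\cdot-\theta_i)\,\|\,F(\cdot-\mathbf E\theta_i)\big)$$

and the assumption on $F$.

For the lower bound, recall that $\mathcal J$ is the supremum of $(\int\psi'dF)^2/\int\psi^2dF$ over compactly supported, continuously differentiable $\psi$ (Huber (1981), Chapter 4). Choose $\psi$ for which this ratio exceeds $(1-\epsilon^2/2)\mathcal J$, and put $g(x)=\mathbf E\psi(\xi_1+x)$. For small $\delta$, the derivative $g'$ has constant sign on $[-\delta,\delta]$ and

$$\inf_{|x|\le\delta}g'(x)^2\ge(1-\epsilon^2)\,\mathcal J\sup_{|x|\le\delta}\mathbf E\psi(\xi_1+x)^2.$$

Moreover,

$$\mathrm{Var}\,g(\theta_i-c_i)\ge\inf_{|x|\le\delta}g'(x)^2\,\mathrm{Var}\,\theta_i.$$

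Lemma 3.1 with $T=\psi(y_i-c_i)$ now proves the claim.

Decrease $\delta$ so that also $\mathcal J\delta^2\le(1-3\epsilon)\epsilon^2$. Apply Lemma 3.4, and then Lemma 3.3 conditionally on $V_0$, first with $y$ and then with a Gaussian channel in the role of $X$. For every finitely supported prior on $K_n$ we obtain

$$m(y)\le(1+5\epsilon)\,m(Z_{(1-3\epsilon)\mathcal J})+C\,\Gamma(K_n,\delta),$$

$$m(Z_{\mathcal J/(1-3\epsilon)})\le(1+5\epsilon)\,m(y)+C\,\Gamma(K_n,\delta),$$

where $C$ depends only on $F$ and $\epsilon$.

Each Bayes risk on the right is at most the corresponding minimax risk. Both models are dominated, since finite Fisher information implies that $F$ has a density. By Lemma 3.5 the two inequalities therefore hold for the minimax risks. Use (7) and (2), let $n\to\infty$, and then let $\epsilon\to0$. □
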